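# Learning Every Time-Homogeneous Hidden Markov Model in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral algorithms learn partially observable systems without getting caught in local optima, but their guarantees depend on singular values that may be arbitrarily small. We show that no such condition is needed when the system is a time-homogeneous Hidden Markov Model (HMM) of fixed size. For every number of states $n$, finite alphabet $O$ and $\gamma>0$, we give an algorithm that reads $C(H/\varepsilon)^{2+\gamma}$ independent sequences of length $H$ and runs in time $CH(H/\varepsilon)^{2+\gamma}$. It returns an $n$-state HMM within total variation distance $\varepsilon$ of the source on such sequences. The size of the model affects only the constant $C=C(n,|O|,\gamma)$. The result includes Partially Observable Markov Decision Processes (POMDPs) explored with random actions, with error measured under that exploration. We also prove that no statistical query algorithm has such a guarantee for Predictive State Representations (PSRs), where the exponent of $H$ must grow linearly with the dimension.

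## 1. INTRODUCTION

An agent that plans in an unknown, partially observable environment first needs a model of it. The classical choice is a latent-variable model, fitted by a local search such as Expectation-Maximization. *Predictive State Representations* [14] and *Observable Operator Models* [10] drop the requirement that parameters be probabilities, in the hope of making learning easier. Boots, Siddiqi and Gordon [6] gave substance to this hope. They learned a PSR from randomly generated trajectories by a consistent spectral method and planned in the result. Their work leaves two questions. Can a system be learned efficiently when no well-conditioned set of tests and histories is available? And does giving up latent variables make this easier?

Finite-sample analyses of spectral methods assume lower bounds on certain singular values [16, 9, 20, 2]. Other efficient algorithms restrict the transition structure [18], ask only for good one-step predictions on average [19], or sample continuations of histories of their own choosing [11, 15]. For unrestricted HMMs and ordinary samples, one can search a grid of parameters, as in Abe and Warmuth [1]. This takes polynomial time for each model size, but the exponent grows with the number of parameters. Short tests suffer from a similar problem. If a system passes silently through $k$ stages, each lasting about $H/k$ steps, then its first $t$ outputs show the final stage with probability only $O_k((t/H)^k)$.

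We show that learning an arbitrary time-homogeneous HMM is *fixed-parameter tractable*: the exponents in the running time are absolute constants. We assume nothing about rank, observability, mixing or identifiability, and the output is itself an HMM. To our knowledge, every earlier running time for this class has an exponent that grows with the model. Time-homogeneity is important, since time-varying HMMs with four states can encode noisy parities [16]. We then show that nonnegativity is important too. For algorithms that use the data only through estimated expectations, PSRs are strictly harder to learn than HMMs.

The algorithm considers longer and longer blocks of observations. It maintains a short list of regions of parameter space, on each of which the block likelihoods are nearly polynomials of constant degree. It splits these regions, discards the pieces that contradict the data, and merges the rest. The main task is to prove that merging keeps the list short. We show that HMMs which agree on their outputs fall into a few clusters which also agree on their hidden transitions.

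Several ingredients come from earlier work. Li and Schmidt [13] used polynomial inequalities for proper learning of Gaussian mixtures. Lemma 6 is a multiplicative form of the coin theorem of Brody and Verbin [7] and Steinberger [21], proved by their method of random restrictions. Our lower bound combines Jaeger's probability clock [10] with the Fourier argument used for periodic target functions [17].

## 2. LATENT AND PREDICTIVE MODELS

A *linear PSR* of dimension $n$ over a finite alphabet $O$ is a process whose word probabilities have the form
$$P(w)=m_\infty^{\mathsf T}A_w x^0,\qquad A_{o_1\ldots o_t}=A_{o_t}\cdots A_{o_1},$$
for real $n\times n$ matrices $A_o$. It is an *HMM* if every $A_o$ is nonnegative, $T=\sum_oA_o$ is column-stochastic, $x^0$ is a probability vector and $m_\infty=\mathbf 1$. A POMDP driven by uniformly random actions is an HMM whose symbols are action-observation pairs.

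A *statistical query* of tolerance $\delta$ [12] specifies a function from sequences to $[-1,1]$ and receives its expectation with an arbitrary error of at most $\delta$.

**Theorem 1.** *Fix $n$, $O$ and $\gamma>0$. There are a constant $C$ and a randomized algorithm with the following property. Given $H$, $\varepsilon\in(0,1)$ and $C(H/\varepsilon)^{2+\gamma}$ independent length-$H$ sequences from any time-homogeneous $n$-state HMM, it runs in time $CH(H/\varepsilon)^{2+\gamma}$. With probability at least $0.95$ it returns an $n$-state HMM whose distribution on $O^H$ is within total variation distance $\varepsilon$ of the source. The samples can be replaced by $q$ statistical queries of tolerance $\delta$, with $q/\delta^2\le C(H/\varepsilon)^{2+\gamma}$.*

If the source belongs to a fixed closed semialgebraic family defined over the rationals, the algorithm can be confined to that family. In particular, it can return a POMDP when the data come from a POMDP under random actions.

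**Theorem 2.** *For every $k\ge1$ there is $c_k>0$ such that the following holds for large $H$. Suppose an algorithm makes $q$ statistical queries of tolerance $\delta$ and, with probability $0.95$, learns every PSR of dimension $3k+1$ over $2k+3$ symbols to total variation distance $0.05$ on $O^H$. Then $q/\delta^2\ge c_kH^{k/2}$.*

Sections 3 and 4 prove Theorem 1, and Section 5 proves Theorem 2.

### 2.1 Conventions

Put $X=H/\varepsilon$. By decreasing $\varepsilon$ we may assume that $X$ exceeds any given constant. Constants may depend on $n$, $|O|$ and $\gamma$, and $\tilde O$ hides powers of $\log X$. Inequalities and absolute values of matrices are entrywise. The *oscillation* $\operatorname{osc}f$ of a function on a set is its maximum minus its minimum.

A parameter is $\theta=((A_o),x^0,x)\in\mathbb R^D$, where $D=n^2|O|+2n$. The extra probability vector $x$ is explained in Section 3.1. We use the scales
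$$b=\lceil X^{a}\rceil,\quad R=b^{10D+5},\quad \Gamma=R^{2n+5},\quad \Lambda=b^2\Gamma,\quad \delta=(Xb^4\Lambda^{n+1})^{-1},$$
$$h=X^{-\eta},\quad \tau=h^{20n},\quad \omega=\tau^8,\quad \kappa=\omega^{2/\vartheta}.$$
Here $\vartheta\in(0,1]$ depends only on $n$ and is fixed in Section 4.3. We first choose $a$ so small that each power of $b$ below whose exponent depends only on $n$ and $D$ is at most $X^{\min(\gamma,1)/10}$. Let $J\le 1/a$ be the least $j\ge0$ with $b^{j+3}>H$. We then choose $\eta$ so small that $\kappa^{-10nD(1/a+1)}\le b$.

A *kernel* is a matrix-valued function $M_w$ of words of one length. The norm $\|M\|=\max_s\sum_{w,s'}|M_w(s',s)|$ is submultiplicative under concatenation. For scalar functions it is the $\ell_1$ norm.

Call a number *simple* if it is algebraic of degree $O(1)$ and bit size $O(\log X)$. We use two standard facts [4]:

- A first-order formula over the reals of constant size with simple coefficients can be decided, and a simple solution found, in time $\tilde O(1)$.
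- With $m$ further constant-degree inequalities in $\theta$, the same holds in time $\tilde O(m^{O(D)})$.

Likelihoods involve only sums and products of nonnegative numbers. Floating point arithmetic with $O(\log X)$ bits therefore computes them to relative error $X^{-20}$, which we ignore.

### 2.2 Polynomials on Small Sets

Fix a constant degree $k$. Call a finite set $\Theta$ *regular* if no polynomial $f$ of degree at most $k$ that is nonconstant on $\Theta$ has $f(\Theta)$ covered by $n$ intervals of length $h\operatorname{osc}f$.

**Lemma 1.** *Let $\Theta\subset[0,1]^D$ be compact.*

*(a) There are $O(1)$ nodes $\theta_i\in\Theta$ and polynomials $L_i$ of degree at most $k$, with $|L_i|\le1$ on $\Theta$, such that $f=\sum_if(\theta_i)L_i$ on $\Theta$ whenever $\deg f\le k$.*

*(b) For $\rho<1$, $\Theta$ splits into $O(\rho^{-D})$ parts, on each of which every such $f$ has at most $\rho$ times its oscillation on $\Theta$.*

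*(c) A finite set of simple points splits into $O(1)$ regular parts.*

*Proof.* Let $v(\theta)$ be the vector of monomials of degree at most $k$. From $v(\Theta)$ choose a basis of its span with maximal volume. Cramer's rule gives (a).

For (b), note that $|f(\theta)-f(\theta')|\le\operatorname{osc}f\sum_i|L_i(\theta)-L_i(\theta')|$. We may therefore use a grid of side $\Theta(\rho)$ in the coordinates $L_i$. A bounded semialgebraic set of dimension at most $D$ meets $O(\rho^{-D})$ grid cubes, with a constant independent of the coefficients that define it [22]. Apply this to the part of the image of $(L_i)$ that lies in the cube $[-1,1]^{O(1)}$.

For (c), split an irregular set according to the $n$ intervals, and repeat. In the coordinates $L_i$, each part lies within $O(h)$ of a hyperplane through the origin. So either the dimension of the span falls, or the maximal volume is multiplied by $O(h)$. Nonzero volumes are simple numbers, and hence at least $X^{-O(1)}$. The recursion therefore has constant depth. ∎

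The next lemma produces a constant degree $k^+$, depending on $k$ and $\eta$. A *hull* of $U$ is a set containing $U$ whose monomial vectors of degree $k^+$ are linear combinations of those of $U$, with total absolute weight $O(1)$.

**Lemma 2.** *Let $K_1(\theta),\ldots,K_l(\theta)$, $l\le X$, be polynomials of degree $k$ with values in a normed algebra, and let $\|K_t(\theta_0)\|\le1+1/l$. Suppose the product over each interval of indices stays within $3h$ of its value at $\theta_0$ for all $\theta\in U$. Then, on any hull of $U$, the full product is within $X^{-20}$ of a polynomial of degree $k^+$.*

*Proof.* Combine $\lfloor h^{-1/2}\rfloor$ consecutive blocks at a time, for $O(1/\eta)$ stages. Suppose each current block has a polynomial approximation on the hull. It differs from the block's value at $\theta_0$ by at most $4h$ on $U$, and hence by $O(h)$ on the hull. Expand the product in these differences and delete the terms containing more than $k_0$ of them. The deleted terms total $O(\sqrt h)^{k_0}$. Inherited errors grow by $O(h^{-1/2})$ per stage, and by $O(X^2)$ overall. A constant $k_0$ suffices, and each stage multiplies the degree by $k_0$. ∎

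## 3. LEARNING HMMS

The algorithm works at levels $j=0,\ldots,J$. A *letter* of level $j$ is a word of $b^j$ symbols. We first remove, at each level, the states that are too rare to matter there.

### 3.1 Rare States

Suppose $J\ge1$. Choose a power of two $S\le H/2$ uniformly, and then choose $t$ uniformly from $\{0,\ldots,S-1\}$. Call the first $t$ symbols of a sequence its *prefix*. Let $x^*$ be the distribution of the hidden state after the prefix. It is the last component of the true parameter $\theta^*$. If $J=0$, take $x^*=x^0$ and remove no states.

Under the source, for every state $s$,
$$u_t:=(T^tx^0)_s\le O(\log X)\,x^*_s\qquad(0\le t\le H).\tag{1}$$
This is immediate for $t\le16n$. For larger $t$, take $S\in(t/4,t/2]$ and an integer $q\in[S/2n,S/n]$. The Cayley-Hamilton theorem for $T^q$ bounds $u_t$ by a constant times the sum of those $u_{t-mq}$ with $1\le m\le8n$ and $0\le t-mq<S$. When we sum over $q$, each index occurs at most $8n$ times. Thus $u_t=O(S^{-1}\sum_{t'<S}u_{t'})$, which gives (1).

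A *schedule* is a chain of state sets $S_0\supseteq\cdots\supseteq S_{J-1}=S_J$. It determines the tolerances
$$\mu_j=\delta b^{j+2}\Lambda^{n-|S_j|}\quad(j<J),\qquad \mu_J=\delta Hb^4\Lambda^n=\varepsilon/\Lambda .$$
In the *correct* schedule, $S_j$ is obtained from $S_{j-1}$, or from all states if $j=0$, by repeatedly removing a state with $x^*_s<\Gamma\mu_j$ and recomputing $\mu_j$. Some state always remains, since $\Gamma\mu_j<1/n$. There are $O(1)$ schedules, and the algorithm tries them all.

For a letter $v$ of level $0$, let $M_v$ be $A_v$ restricted to $S_0\times S_0$. For a letter of level $j$, let $M_v$ be the product of its $b$ operators of level $j-1$, restricted to $S_j\times S_j$. These operators kill a trajectory that occupies a state removed at level $i$ at a multiple of $b^i$ steps.

For $j<J$, a *window* consists of the $(2n+1)b$ letters following the prefix, and we put $g_w(\theta)=\mathbf 1^{\mathsf T}M_wx$. At level $J$ the window is the whole sequence, parsed into fewer than $b^3$ letters of level $J$ followed by fewer than $b$ letters of each lower level. There we put $g_w(\theta)=\mathbf 1^{\mathsf T}M_wx^0$.

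For the correct schedule, the true distribution $P^*$ of the window satisfies
$$\|g(\theta^*)-P^*\|\le\mu_j.\tag{2}$$
Indeed, the left side is the probability of being killed. If $i\le j<J$, a state removed at level $i$ has $x^*_s<\mu_jb^{i-j-2}$ and is checked $O(b^{j+1-i})$ times. At level $J$ it has $x^*_s<\delta b^i\Lambda^n$ and is checked $O(H/b^i)$ times. In both cases (1) gives (2).

### 3.2 The Algorithm

Put $e_j=\delta b^j\kappa^{4(J-j)}$, $k_0=1$ and $k_{j+1}=k_j^+$. A *cell* is a compact set of parameters defined by a formula of constant size with simple coefficients. Each cell $\Theta$ of level $j$ will have the following property. There are matrices $B_v(\theta)$, polynomial of degree $k_j$ and positive on $S_j\times S_j$, such that
$$\|B(\theta)-M(\theta)\|\le e_j,\qquad B_v(\theta)\le(1+\kappa)B_v(\theta')\qquad(\theta,\theta'\in\Theta).\tag{3}$$
These matrices appear only in the analysis.

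Initially, restrict the parameter space by $x_s\ge\Gamma\mu_j$ for $s\in S_j$ and $j<J$. Obtain $B_o$ by adding $e_0/(n|O|)$ to every entry of $M_o$. Cutting the range of each entry geometrically gives $\tilde O(\kappa^{-D})$ cells that satisfy (3).

A *2-spanner* of a set of vectors is a linearly independent subset that expresses every member with coefficients in $[-2,2]$. In dimension $N$, one can be found with $\mathrm{poly}(N)$ linear optimizations over the set [3].

At level $j$, the algorithm processes each cell as follows.

1. **Split.** Apply Lemma 1(b) with degree $k_j$ and $\rho=b^{-5}$, using closed cubes. Find the $O(b^{5D})$ nonempty *pieces* by repeated bisection. In each piece, compute nodes for degree $k_j^++1$. Let $\theta_1,\ldots,\theta_N$ be all these nodes.

2. **Test.** Let $\nu$ be the uniform mixture of the nodes' window distributions, without killing. Put $r(w)=(g_w(\theta_i)/\nu(w))_{i\le N}\in[0,N]^N$. Simulate $b^{O(D)}\delta^{-2}$ windows from $\nu$, and let $\hat g(E)$ be the empirical mean of $r\mathbf 1_E$.

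   Find a 2-spanner of the vectors $\hat g(E)$. A linear function $c\cdot\hat g(E)$ is maximized by the halfspace $E=\{c\cdot r>0\}$, so the spanner consists of halfspaces. Add the event containing all windows. Estimate the true probability of each of these events to within $\delta$.

   Call a point $\theta$ of a piece *consistent* if, for each of these events, $\sum_iL_i(\theta)\hat g_i(E)$ is within $b\mu_j$ of the estimate. The sum is over the nodes of that piece. Keep the pieces that contain a consistent point, and choose a simple one in each as its *representative*.

3. **Merge** (for $j<J$). For two representatives, define the *defect*
$$\max_{1\le l\le b}\ \sum_{w\text{ of }l\text{ letters}}\ \sum_{s,s'}\Big(|M_w(\theta')-M_w(\theta)|-\kappa^2M_w(\theta)\Big)_+(s',s).$$
   Put $\zeta=be_j/\kappa$ and estimate each defect to within $\zeta/2$. To do so, simulate words from the equal mixture of the two models started at $s$, for which the importance weights are bounded.

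   Go through the representatives in order. Attach $\theta'$ to an existing *center* $\theta$ if the estimated defect is at most $\zeta$. Otherwise make $\theta'$ a center.

   For each center, take nodes for degree $k_{j+1}$ in its own piece and all pieces attached to it, and find a 2-spanner of their monomial vectors. The new cell consists of the points of the old cell whose monomial vectors are combinations of the spanner with coefficients at most twice the number of monomials. It is a hull of the union of these pieces.

After level $J$, the algorithm selects among all representatives by the minimum distance method [8]. For each pair it estimates the probability of the event on which the first has greater likelihood than the second. It returns the candidate whose largest discrepancy on these events is smallest. The error is at most three times that of the best candidate, plus $O(\delta)$.

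### 3.3 Correctness and Running Time

We condition on all estimates being accurate. This includes $|\hat g_i(E)-\sum_{w\in E}g_w(\theta_i)|\le\delta$ for all halfspaces $E$, which follows from the Vapnik-Chervonenkis inequality [8].

**Lemma 3.** *Any two consistent points of a cell satisfy $\|g(\theta)-g(\theta')\|=O(b^{5D+1}\mu_j)$. For $j<J$ this also holds for every shorter window. Under the correct schedule, $\theta^*$ is consistent in any piece that contains it.*

*Proof.* On a piece, each $B_v$ varies by a factor of at most $1+b^{-5}$. This includes letters of lower levels, because cells are nested. A window has at most $2b^3$ letters, so Lemma 2 applies. By (3), $g(\theta)$ is within $o(\mu_j)$ of a polynomial of degree $k_j^++1$. It is therefore within $\mu_j$ of $\sum_iL_i(\theta)g(\theta_i)$. Together with (2), this shows that $\theta^*$ is consistent.

For two consistent points, the difference of the interpolants is $\sum_ic_ig(\theta_i)$ with $\|c\|_1=O(1)$. We have $|c\cdot\hat g(E)|\le2b\mu_j$ on the spanner, and so $|c\cdot\hat g(E)|\le4Nb\mu_j$ for every $E$. Taking $E=\{\pm c\cdot r>0\}$ proves the first claim.

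For a shorter window, $g$ dominates the marginal of the longer one and has mass at most one. The longer one has mass $1-O(b\mu_j)$, by consistency on the event of all windows. This proves the second claim. ∎

The following proposition is the core of the analysis. We prove it in Section 4.

**Proposition 4.** *At level $j<J$, the representatives of a cell split into at most $\kappa^{-5nD}$ classes with the following property. There is a function $W\ge0$, with sum at most $3$ over the words of each length, such that*
$$|B_w(\theta)-B_w(\theta_0)|\le\kappa^2B_w(\theta_0)+X^{-16}W(w)$$
*for all $\theta,\theta_0$ in one class and all words $w$ of at most $b$ letters.*

**Lemma 5.** *Merging creates at most $\kappa^{-5nD}$ cells from each cell, and they satisfy (3) at level $j+1$.*

*Proof.* Two representatives in one class have defect $O(be_j)<\zeta/2$. Each class therefore contains at most one center.

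Let $\theta_c$ be a center and $U$ the union of its pieces. By the merging rule and the small variation on each piece, every $\theta\in U$ satisfies
$$|B_w(\theta)-B_w(\theta_c)|\le2\kappa^2B_w(\theta_c)+\Phi^\theta_w,\qquad\|\Phi^\theta\|=O(\zeta),$$
at every length up to $b$. By Lemma 2, the kernel of $b$ letters is within $X^{-20}$ of a polynomial $\tilde B$ of degree $k_{j+1}$ on the new cell. The values of $\tilde B$ there are bounded affine combinations of its values at $O(1)$ points of $U$. Hence
$$|\tilde B_w(\theta)-B_w(\theta_c)|\le O(\kappa^2)B_w(\theta_c)+\Phi_w,$$
where $\Phi\ge0$ does not depend on $\theta$ and $\|\Phi\|=O(\zeta)$.

The polynomial $\tilde B+\Phi/\kappa^2$ is within a factor $1\pm O(\kappa^2)$ of $B(\theta_c)+\Phi/\kappa^2$. Its distance from $M$ is $O(\zeta/\kappa^2)\le e_{j+1}$. Restricting it to $S_{j+1}$ gives (3). ∎

*Proof of Theorem 1.* Under the correct schedule, some cell at every level contains $\theta^*$. At level $J$, Lemma 3 and (2) give a representative with $\|g(\theta)-P^*\|=o(\varepsilon)$. The distribution of the HMM $\theta$ dominates $g(\theta)$ and has mass one, so it too is within $o(\varepsilon)$ of $P^*$. The final selection therefore has error at most $\varepsilon$.

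By Lemma 5 and the choice of $\eta$, there are at most $b$ cells in total. They require $b^{O(D)}$ queries, each answered from $\tilde O(\delta^{-2})$ sequences. The simulations use $b^{O(D)}\delta^{-2}$ words of length at most $H$, and the algebraic computations take time $b^{O(D^2)}$. The choice of $a$ gives the stated bounds. A union bound makes all estimates accurate with probability $0.95$. The algorithm is stopped if it exceeds its budget. ∎

## 4. CLUSTERING THE CONSISTENT MODELS

Multiplying $b$ matrices can magnify a relative error by a factor of $b$. To prove Proposition 4 we must show that this essentially does not happen among consistent models. We first treat stochastic matrices. We then show that the only other source of growth is a set of hidden paths that stays separate for a long time while its likelihood depends on $\theta$. Such a set would be visible in the data.

### 4.1 Perturbed Markov Chains

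**Lemma 6.** *Let $F_t,F'_t$, $t\le l\le X$, be stochastic matrices of constant order $m$. Suppose $|F'_t-F_t|\le uF_t$, where $u\le X^{-\Omega(1)}$. Then their products satisfy $|F'-F|\le\tilde O(u)F+O(X^{-30})$.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial. For one step, let $\pi(s)$ be the likeliest successor of $s$, and let $q$ be the largest probability of departing from $\pi$. If $\pi$ is a permutation and $q\le1/2$, write
$$F_t=(1-2q)\pi+2qG,\qquad F'_t=(1-2q)\pi+2qG'.$$
Otherwise put $G=F_t$ and $G'=F'_t$. In both cases $G$ and $G'$ are stochastic and $|G'-G|\le uG$. A random map whose values are drawn independently from the rows of $G$ is non-injective with probability at least $1/(4m^2)$.

Now write $G'=\frac12G+\frac12(2G'-G)$. Each step of the two chains is then, independently, of one of three kinds:

- *idle*, when both apply $\pi$;
- *shared*, when both apply the same random map drawn from $G$;
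- *live*, when they apply $G$ and $2G'-G$ respectively.

Call a shared non-injective map a *collision*. A step that is not idle is a collision with constant probability. So, except with probability $X^{-30}$, every stretch without a collision has $O(\log X)$ live steps.

Condition on the kinds and on the shared maps. Observed just after collisions, the chains have at most $m-1$ states, and their transition matrices have relative error $\tilde O(u)$. The first and last stretches also have relative error $\tilde O(u)$. Apply the induction hypothesis and average. ∎

### 4.2 Forward and Backward Vectors

Let $\Theta$ be the set of representatives, so $|\Theta|=O(b^{5D})$, and write $\mu=\mu_j$. We keep only the states in $S_j$ and continue to write $n$ for their number. In this section, lengths count letters of level $j$.

We first turn Lemma 3 into a bound for individual words. For $y:\Theta\to\mathbb R^n$ and $0\le m\le2n+1$, define the seminorm
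$$N_m(y)=\sum_{|w|\le(2n+1-m)b}\operatorname{osc}_\Theta(\mathbf 1^{\mathsf T}B_wy).$$
Lemma 3 and (3), summed over lengths and representatives, give $N_0(x)\le R\mu$. Also $\sum_{|v|=l}N_{m+1}(B_vy)\le N_m(y)$ for $l\le b$.

Take an Auerbach basis $(y_i)$ for $N_m$ modulo its kernel, so that the basis vectors and the coordinate functionals all have norm one. Put $c_m(v)=\sum_iN_{m+1}(B_vy_i)$. Then $N_{m+1}(B_vy)\le c_m(v)N_m(y)$ and $\sum_{|v|=l}c_m(v)\le n|\Theta|$.

Let $c(v)$ be $\sum_mc_m(v)$ plus the largest sum of entries of $B_v$ on $\Theta$. For the empty word let $c=1$. Then $\sum_{|v|=l}c(v)\le R/b$, and
$$\operatorname{osc}(\mathbf 1^{\mathsf T}B_{v_1\cdots v_m}x)\le R\mu\prod_ic(v_i)\qquad(m\le2n+1,\ |v_i|\le b).$$

A *forward function* has the form $\alpha(\theta)=\sum_v\lambda_vB_v(\theta)x$, with $|v|\le b$ and $\sum_v|\lambda_v|c(v)\le R^2$. A *backward function* $\beta(\theta)$ is defined in the same way, with $B_v^{\mathsf T}\mathbf 1$ in place of $B_vx$. For any such pair,
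$$\operatorname{osc}(\beta^{\mathsf T}B_v^m\alpha)\le R^5\mu\,c(v)^m\qquad(m\le2n-1,\ |v|\le b).\tag{4}$$

Consider the values at $\theta$ of forward functions, and separately of backward functions, that lie in $[X^{-2},X]^n$. Round their coordinates down to powers of $h$. The resulting pair of sets is the *type* of $\theta$. There are $O(1)$ types.

Next we normalize the products. Let $W(w)$ be the sum of $\prod_i(c(v_i)/R)$ over all factorizations of $w$ into nonempty words, with $W=1$ on the empty word. Its sum over the words of any length $l\le b$ is at most $(1+1/b)^b\le3$.

Fix a word $w$ of length at most $b$ and a reference $\theta_0\in\Theta$. Let $W_t$ be the value of $W$ on the first $t$ letters. If $v$ is the subword between positions $i$ and $j$, then $c(v)W_i/W_j\le R$. Define
$$Y^\theta_{ij}=\frac{W_i}{W_j}B_v(\theta),\qquad\alpha_t=\sum_{i\le t}Y^{\theta_0}_{it}x(\theta_0),\qquad\beta_t=\sum_{j\ge t}(Y^{\theta_0}_{tj})^{\mathsf T}\mathbf 1.$$
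The vectors $\alpha_t$ and $\beta_t$ are values at $\theta_0$ of forward and backward functions. Their entries lie in $[\Gamma\mu,R^2]$ and $[1,R^2]$ respectively. Finally put
$$K^\theta_{ij}=\operatorname{diag}\sqrt{\beta_j/\alpha_j}\ \,Y^\theta_{ij}\,\operatorname{diag}\sqrt{\alpha_i/\beta_i},\qquad p_t=\sqrt{\alpha_t\beta_t}\in[X^{-1},X]^n,$$
and write $K=K^{\theta_0}$. These matrices multiply along adjacent intervals, and
$$K_{ij}p_i\le p_j,\qquad K_{ij}^{\mathsf T}p_j\le p_i.\tag{5}$$
By the Schur test, each $K_{ij}$ is a Euclidean contraction. Its singular values $\sigma_r$ can therefore only decrease when the interval grows. We set $\sigma_{n+1}=0$.

Let $\xi=X^{-20}$ and $\xi_r=b^{4(n+1-r)}\xi\le X^{-19}$. Say that $\Theta'\subseteq\Theta$ has *property $r$* if, for all $\theta_0,\theta\in\Theta'$, all words and all intervals $I$,
$$\sigma_r(K_I)\ge\xi\quad\Longrightarrow\quad|K_I^\theta-K_I|\le\tfrac12\kappa^2K_I+\xi_r.$$
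Property $n+1$ is vacuous. We will descend from it to property $1$.

### 4.3 Intervals That Lose Little Information

**Lemma 7.** *Suppose $\Theta'$ has property $r+1$, has a single type, and is regular for degree $k_j^+$. Put $\xi'=b^2\xi_{r+1}$. Then for $\theta_0,\theta\in\Theta'$, every interval with $\sigma_r(K_I)\ge1-\kappa$ satisfies $|K^\theta_I-K_I|\le hK_I+\xi'$.*

*Proof.* Fix $\theta_0$ and $w$, and let $I$ be a shortest interval for which the conclusion fails for some $\theta$. Each letter has relative error at most $\kappa$. So every subinterval of $I$, including $I$ itself, satisfies
$$|K^\theta-K|\le2hK+2n\xi'\qquad(\theta\in\Theta').\tag{6}$$

Any subinterval can be cut from the left into *blocks*, each ending as soon as its $\sigma_{r+1}$ falls below $\xi$. The last block may end before this happens, and the others are called *complete*. By property $r+1$, every block satisfies
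$$|K^\theta-K|\le2\kappa K+2n\xi_{r+1}.\tag{7}$$
In particular $I$ has more than one block, so $\sigma_{r+1}(K_I)<\xi$.

**Step 1: the interval carries $r$ separate tracks.** The nonnegative matrix $G=K_I^{\mathsf T}K_I$ satisfies $\|G^2-G\|=O(\kappa)$. The Łojasiewicz inequality [5] bounds the distance to the zero set of a continuous semialgebraic function on a compact set by a fixed power of the function. Hence $G$ is within $O(\kappa^\vartheta)=O(\omega^2)$ of a nonnegative orthogonal projection. This fixes $\vartheta$.

By the Perron-Frobenius theorem, that projection is $\sum_{g=1}^rf_gf_g^{\mathsf T}$ for nonnegative orthonormal vectors $f_g$. Let $f_{g,t}\ge0$ be the image of $f_g$ under $K$, from the start of $I$ to position $t$. The Gram matrix of these vectors decreases with $t$, and it is within $O(\omega^2)$ of the identity at both ends of $I$. So they are nearly orthonormal throughout.

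Let $(i,j)$ be a subinterval containing a complete block. Then $K_{ij}$ has squared Frobenius norm at most $r+n\xi^2$, and the span of the $f_{g,i}$ accounts for $r-O(\omega^2)$ of it. Thus
$$K_{ij}=\sum_gf_{g,j}f_{g,i}^{\mathsf T}+O(\omega).\tag{8}$$

We claim that for such a subinterval there are numbers $y_g>0$ with
$$p_t(s)=(1\pm O(\tau^2))\,y_gf_{g,t}(s)\qquad\text{if }t\in\{i,j\}\text{ and }f_{g,t}(s)\ge\tau/4.\tag{9}$$
Keep only the coordinates with $f_{g,t}\ge\tau^2$, and let $y^{(t)}$ be the inner product of $f_{g,t}$ and $p_t$ on them. On these coordinates (8) gives $K_{ij}\ge(1-O(\tau^4))f_{g,j}f_{g,i}^{\mathsf T}$. By (5), $p_j\ge(1-O(\tau^4))y^{(i)}f_{g,j}$ there, and the same holds with $i$ and $j$ exchanged. So $y^{(i)}$ and $y^{(j)}$ agree to relative error $O(\tau^4)$. The nonnegative slack in each inequality then has inner product $O(\tau^4)y^{(i)}$ with $f_{g,t}$. This proves (9) with $y_g=y^{(i)}$.

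Combining (8) and (9), if $f_{g,i}(s)\ge\tau/4$ and $\lambda\ge\tau$, then
$$\sum_{s':\,f_{g,j}(s')\ge\lambda}\frac{p_j(s')K_{ij}(s',s)}{p_i(s)}\ge1-O(\lambda^2).\tag{10}$$
By (5), the sum over all $s'$ is at most one. The same statements hold with time reversed.

**Step 2: loops barely depend on $\theta$.** The *pattern* at position $t$ records the coordinates of $\alpha_t$, $\beta_t$ and all $f_{g,t}+\omega$, rounded down to powers of two. There are $\tilde O(1)$ patterns. A *loop* is a subinterval $(i,j)$ with the same pattern at both ends. We show that every loop satisfies
$$\|K^\theta_{ij}-K_{ij}\|\le h^4\qquad(\theta\in\Theta').\tag{11}$$

Suppose not. By (7) the loop has at least three blocks. Replace $K^\theta$ by $K$ on the first block and on the last two, and apply (8) to those two parts. By (6), the terms linking different tracks are $O(\omega)$. We obtain
$$K^\theta_{ij}=\sum_ga_g(\theta)f_{g,j}f_{g,i}^{\mathsf T}+O(\omega),\qquad a_g(\theta)=f_{g,j}^{\mathsf T}K_{ij}^\theta f_{g,i}=1+O(h).\tag{12}$$
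So some $a_{g_0}$ has oscillation $\Omega(h^4)$ on $\Theta'$.

*The structure of the loop.* Let $C_g=\{s:f_{g,i}(s)\ge\tau\}$. These sets are nonempty and disjoint. Since the patterns agree, $f_{g,j}\ge\tau/4$ on $C_g$ and $f_{g,j}<3\tau$ elsewhere. Write $Y=Y^\theta_{ij}$. By (9) and (12), the restriction of $Y$ to $C_g\times C_g$ is within relative error $O(\tau^2)$ of
$$Q_g=a_g(\theta)\,y_g^{-2}\,(\alpha_j\beta_i^{\mathsf T})|_{C_g\times C_g}.$$
The nonzero eigenvalue of $Q_g$ is $\lambda_g(\theta)=\ell_ga_g(\theta)$, where $\ell_g\in[1/3,3]$ does not depend on $\theta$.

Conjugation by $\operatorname{diag}\sqrt{\beta_i/\alpha_i}$ turns $Y$ into $K^\theta_{ij}$ multiplied by a diagonal matrix with entries in $[1/2,2]$. It turns $\bigoplus_gQ_g$, padded with zeros, into a matrix within $O(\tau)$ of this. Therefore the eigenvalues of $Y$ lie within $O(\tau^{1/n})=O(h^{20})$ of $0$ or of some $\lambda_g(\theta)$. The same holds after deleting some of the sets $C_g$, with the remaining $\lambda_g$.

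*The choice of $\theta$.* By (6) and Lemma 2, $a_{g_0}$ is within $O(\xi)$ of a polynomial of degree $k_j^+$. Regularity gives $\theta\in\Theta'$ for which $\lambda_{g_0}(\theta)$ is at distance $\Omega(h^5)$ from all $n$ eigenvalues of $Y^{\theta_0}_{ij}$. Fix this $\theta$.

Draw a circle of radius $\Theta(h^5)$ about $\lambda_{g_0}(\theta)$ that encloses none of those eigenvalues, and that stays $\Omega(h^5)$ away from them and from every $\lambda_g(\theta)$. Let $\Pi$ be the spectral projection of $Y$ for this circle. Let $U$ be the union of the $C_g$ whose $\lambda_g(\theta)$ is enclosed, and let $Z$ be the remaining states.

Since $\theta$ and $\theta_0$ have the same type, there are forward and backward functions whose values $\alpha',\beta'$ at $\theta$ are within a factor $1/h$ of $\alpha_i,\beta_j$ in every coordinate. We bound $\beta'^{\mathsf T}\Pi\alpha'$ in two ways.

*Upper bound.* Let $\chi$ be the characteristic polynomial of $Y^{\theta_0}_{ij}$. It has no zero inside the circle, so
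$$\Pi=\chi(Y)\cdot\frac1{2\pi\mathrm i}\oint\chi(z)^{-1}(z-Y)^{-1}dz=\chi(Y)\psi(Y).$$
By the Cayley-Hamilton formula for the resolvent, $\psi$ is a polynomial of degree less than $n$ with coefficients $O(h^{-10n})$. The polynomial $\chi\psi$ annihilates $Y^{\theta_0}_{ij}$. Applying (4) to each of its monomials gives
$$|\beta'^{\mathsf T}\Pi\alpha'|=O(h^{-10n}R^{2n+4}\mu).\tag{13}$$

*Lower bound.* Use the weighted norms $\|y\|_\infty=\max_s|y_s|/\alpha_i(s)$ and $\|y\|_1=\sum_s\beta_j(s)|y_s|$. By (5), (6) and the equality of patterns, $Y$ has norm $O(1)$ in both. Let $Q$ be the direct sum of the enclosed $Q_g$. By (6), (10) and the reversal of (10),
$$\|Y_{ZU}\|_1,\quad\|Y_{UU}-Q\|_1,\quad\|Y_{UZ}\|_\infty\ =\ O(\tau^2).$$
The resolvent $V=(z-Y_{ZZ})^{-1}$ is analytic on the disc, with norm $O(h^{-5n})$ in both norms. Block inversion expresses $\beta'^{\mathsf T}(z-Y)^{-1}\alpha'$ as the analytic term $\beta_Z'^{\mathsf T}V\alpha'_Z$ plus
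$$(\beta_U'^{\mathsf T}+\beta_Z'^{\mathsf T}VY_{ZU})\,(z-Y_{UU}-Y_{UZ}VY_{ZU})^{-1}\,(\alpha'_U+Y_{UZ}V\alpha'_Z).\tag{14}$$

Put $m=\sum_{s\in U}\alpha_i(s)\beta_j(s)\ge\Gamma\mu$. Vectors supported on $U$ satisfy $\|y\|_1\le m\|y\|_\infty$, and $\|(z-Q)^{-1}\|_1=O(h^{-5})$ on the circle. Hence (14) differs there from $\beta_U'^{\mathsf T}(z-Q)^{-1}\alpha'_U$ by $O(\tau^2h^{-5n-12}m)=o(h^2m)$. The enclosed residues of the latter function sum to
$$\sum_{C_g\subseteq U}\frac{\langle\beta',\alpha_j\rangle_{C_g}\,\langle\beta_i,\alpha'\rangle_{C_g}}{\langle\beta_i,\alpha_j\rangle_{C_g}}=\Omega(h^2m),$$
because all the vectors are positive. Thus $|\beta'^{\mathsf T}\Pi\alpha'|=\Omega(h^2\Gamma\mu)$. This contradicts (13) and proves (11).

**Step 3: all subintervals.** Starting from the left end of a subinterval, jump to the last position with the current pattern, advance one letter, and repeat. This writes the subinterval as $\tilde O(1)$ loops and letters. Telescoping with (6) and (11) gives
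$$\|K^\theta-K\|=\tilde O(h^4)\quad\text{on every subinterval of }I.\tag{15}$$

**Step 4: from norms to entries.** Cut $I$ into blocks and number their boundaries $0,\ldots,l$. For the block starting at boundary $t$, put $F_t(s,s')=p_{t+1}(s')K(s',s)/p_t(s)$. By (5), sending the missing mass to a new absorbing state makes this a Markov chain.

Clip the entries of each block of $K^\theta$ to within a factor $1\pm2\kappa$ of $K$. By (6) and (7), this changes every product by $O(b\xi_{r+1})$. Define $\tilde F_t$ from the clipped blocks by the same formula, with the same absorption probabilities as $F_t$. Let $u_t(s)$ be the total $\tilde F$-weight of the paths from $(t,s)$ to the end. It equals $1$ at the end and at the absorbing state. By (6), $u=1+O(h)$ everywhere. We claim that in fact
$$u_t(s)=1+\tilde O(h^2).\tag{16}$$

If only one block remains, this is clear. Otherwise, call $s$ *heavy* at $t$ if some $f_{g,t}(s)\ge h$. By (10), the chain started at a heavy state ends in $\{f_{g,l}\ge h\}$ with probability $1-O(h^2)$. By (8), the corresponding entries of $K$ are at least $h^2/2$, so (15) bounds their relative error by $\tilde O(h^2)$. By (6), the other outcomes contribute an error of $O(h^3)$. This proves (16) for heavy states.

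By (8), a complete block restricted to the columns that are not heavy has norm $O(h)$. So, from any state, the probability of avoiding the heavy states, absorption and the end for $m'$ blocks is at most $nX^2O(h)^{m'}$. This is below $h$ for a constant $m'$. Over so few blocks, path weights under $F$ and $\tilde F$ agree to relative error $O(\kappa)$. Stopping at the first of these events, or after $m'$ blocks, proves (16) for all states.

The matrices $F'_t(s,s')=\tilde F_t(s,s')u_{t+1}(s')/u_t(s)$ are stochastic and within relative error $\tilde O(h^2)$ of $F_t$. Apply Lemma 6 and undo the diagonal scalings. The result is
$$|K_I^\theta-K_I|\le\tilde O(h^2)K_I+O(b\xi_{r+1}),$$
which contradicts the choice of $I$. ∎

### 4.4 Proof of Proposition 4

Split $\Theta$ by type. Given a class with property $r+1$, split it into regular parts by Lemma 1(c). Then split each part by Lemma 1(b), with degree $k_j^+$ and $\rho=\kappa^4$. We show that the resulting classes have property $r$.

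Suppose $\sigma_r(K_I)\ge\xi$. The product $\sigma_1\cdots\sigma_r$ is submultiplicative, is at most one, and is at least $\xi^n$ on $I$. Cut $I$ greedily: take the longest stretch on which this product is at least $1-\kappa$, then one letter, and repeat. There are $O(\kappa^{-1}\log X)$ parts, and also at most $b$.

On each stretch, Lemma 7 bounds the oscillation of $K^\theta$ over the regular part by $2hK+2\xi'$. It applies to all subintervals as well, so by Lemma 2, $K^\theta$ is within $\xi$ of a polynomial of degree $k_j^+$. Both statements also hold for single letters. After the last split, each part therefore satisfies $|K^\theta-K|\le\kappa^4K+\xi'$. Multiplying the parts gives
$$|K^\theta_I-K_I|\le\tfrac12\kappa^2K_I+O(b\xi'),$$
and $O(b\xi')\le\xi_r$. This is property $r$.

After $n$ rounds there are $O(\kappa^{-4nD})$ classes, each with property $1$. Take $\theta_0,\theta$ in one class and a word $w$. Undoing the normalization multiplies additive errors by at most $X^2W(w)$. If the whole word has $\sigma_1\ge\xi$ with either model as the reference, property $1$ gives the required inequality. Otherwise both matrices have entries at most $X^{-18}W(w)$, and it holds again. ∎

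## 5. A LOWER BOUND FOR PSRS

In Step 1 above, nonnegativity forced long memory to take the form of separate tracks. A PSR can also remember by rotating its state, and we use this to prove Theorem 2.

The alphabet has $2k$ *moves* $\pm\mathbf e_1,\ldots,\pm\mathbf e_k$, two *readouts* $y=\pm1$, and a blank. Fix $\phi\in[0,2\pi)^k$ and put $m=H/(10k)$. The process has a stage in $\{1,\ldots,k\}$ and a unit complex number $z$, both initially $1$.

- In stages below $k$, it emits a uniformly random move $u$, multiplies $z$ by $e^{\mathrm i\langle\phi,u\rangle}$, and advances with probability $1/m$.
- In stage $k$, it makes such a move with probability $1-1/m$. Otherwise it emits the readout $y$ with probability $(1+y\operatorname{Re}z)/2$, and then blanks forever.

Record the probability of each stage, the expectation of $z$ on each stage, and the probability of having finished, all jointly with the observed word. Every symbol acts linearly on these $3k+1$ real numbers. The process is therefore a PSR $P_\phi$ of that dimension.

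Let $P_0$ be the same process with a fair readout. Let $S\in\mathbb Z^k$ be the sum of the moves before the readout. The likelihood ratio of $P_\phi$ to $P_0$ is $1+y\cos\langle\phi,S\rangle$ if a readout occurs, and $1$ otherwise.

The readout comes at time $t$ with probability at most $t^{k-1}/m^k$. A simple random walk of $t-1$ steps is at any given point with probability $O(t^{-k/2})$. So for every $v\in\mathbb Z^k$,
$$\pi_v:=\Pr[\text{readout by time }H,\ S=v]\le\sum_{t\le H}O(t^{k/2-1}m^{-k})=O(H^{-k/2}).$$

For a query $f$, the difference $\mathbb E_\phi f-\mathbb E_0f$ has the form $\sum_va_v\cos\langle\phi,v\rangle$ with $|a_v|\le\pi_v$. Choose $\phi$ uniformly. By Parseval's identity, the mean square of this difference is at most $\sum_v\pi_v^2=O(H^{-k/2})$. Now answer every query according to $P_0$. These answers are all legal for $P_\phi$, except with probability $O(qH^{-k/2}/\delta^2)$.

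The resulting output $\hat P$ is independent of $\phi$. Let $f_\phi=y\cos\langle\phi,S\rangle$ if there is a readout and $S\ne0$, and let $f_\phi=0$ otherwise. Averaged over $\phi$, its expectation under $\hat P$ is zero. Its expectation under $P_\phi$ averages to $\frac12\Pr[\text{readout},S\ne0]$. By Markov's inequality this is at least $0.44$ for large $H$. So the expected total variation error is at least $0.22$.

The assumed guarantee bounds this error by $0.1+O(qH^{-k/2}/\delta^2)$. Hence $q/\delta^2=\Omega(H^{k/2})$. ∎

The spectral algorithm of [6], with any bounded features, uses the data only through estimated expectations. Theorem 2 therefore limits every guarantee for it that rests on the accuracy of those estimates.

## 6. CONCLUSIONS

We have shown that every time-homogeneous HMM with a fixed number of states and symbols can be properly learned from independent sequences, in time polynomial in $H$ and $1/\varepsilon$ with absolute exponents. We have also shown that statistical query algorithms cannot do the same for PSRs. Already at dimension $16$, PSRs require asymptotically more, as measured by $q/\delta^2$, than HMMs of any fixed size. In this sense the latent-variable model is the easier one to learn.

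The results have limits. The constant in Theorem 1 is far too large for practical use, and the algorithm reads more sequences than exhaustive search would need. Its guarantee concerns the distribution that generated the data. For a POMDP, it does not by itself certify a policy whose trajectories are rare under random exploration, and it does not speed up planning. Theorem 2 applies only to statistical query algorithms. We leave open whether exploration and planning can also be carried out in fixed-parameter time.
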